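# How Smooth Must a Curriculum Be? A Sharp Threshold for Boosted Value Iteration with $L_2$-Contractive Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted curriculum reinforcement learning (BCRL) adds one regressor per task and never revises it. Its premise is that weak regressors suffice once the curriculum is fine enough. We determine when this is true, for BCRL with a constant shrinkage factor and no truncation.

Suppose that the Bellman operators are $L$-contractions in $L_2(\mu)$ and vary regularly across tasks. Suppose also that the optimal action-values start at zero and follow an $\alpha$-Hölder path in the variation norm of the weak class. The critical smoothness is
$$\alpha^*=\frac12+\frac{\arcsin L}{\pi}.$$
Above it, suitable shrinkage makes the error vanish polynomially in the number $n$ of tasks, for every weak class. Below it, with one regression per task, no shrinkage makes the worst-case error vanish. We also locate the admissible shrinkage, which lies between $n^{-1}$ and $n^{1-2\alpha^*}$. Polynomially larger values can make the error explode, even on-policy. For hard-maximum control, where our regularity condition can fail, we prove convergence without a rate for compact transition operators and weak classes with dense span. Finally, for discount factors of at least $0.982$, we give evaluation problems on which boosting fails without a curriculum and succeeds with one.

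## 1 Introduction

Curriculum reinforcement learning approaches a target task through a sequence of related tasks. Klink et al. (2022) proposed to carry action-values along this sequence by boosting: each task contributes one residual, and the estimate is the sum of all residuals. The appeal is that neighbouring tasks differ little, so a simple regressor should be able to supply each correction.

Their convergence result does not test this idea. It assumes that a single regressor approximates *every* bounded function up to a relative error below one. Weak classes, such as decision stumps on a continuous domain, do not have this property. With a weak class, each task leaves behind an error that later regressors may be unable to detect. That error also re-enters their targets through the Bellman operator. A finer curriculum makes each error smaller but creates more of them. The central question is whether they accumulate.

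We answer it with two thresholds, under the contraction assumption $L<1$ of Klink et al., taken in $L_2(\mu)$. Let $q^*=\frac2\pi\arcsin L$, so that $\alpha^*=(1+q^*)/2$. Consider $n$ regularly varying tasks whose solutions are $\alpha$-Hölder in the variation norm. With one exact regression per task and shrinkage $n^{-p}$, the worst-case error behaves as follows.

| | $0\le p<q^*$ | $q^*<p<1$ | $p\ge1$ |
|---|---|---|---|
| $\alpha>\alpha^*$ | explodes | **vanishes** | does not vanish |
| $\alpha<\alpha^*$ | explodes | does not vanish | does not vanish |

The worst case ranges over weak classes and curricula, which may depend on $n$.

Small changes between tasks are therefore not sufficient. As $L\to0$, the curriculum may be almost as rough as Brownian motion. As $L\to1$, a worst-case guarantee requires it to be almost Lipschitz. We also prove a qualitative guarantee for hard-maximum control with compact transition operators. Lastly, we show that at high discount factors a curriculum can decide whether boosting works at all.

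## 2 Related Work

Boosting of Bellman residuals was studied by Abel et al. (2016) and Tosatto et al. (2017), and extended to curricula by Klink et al. (2022). Xia & Wainwright (2022) refit all coefficients after each boosting step, and Brukhim et al. (2022) boost policies. Benefits of curricula have been proved for policy gradients (Li et al., 2023) and for reasoning models (Rajaraman et al., 2026). Van der Laan & Kallus (2026) follow a temperature path by repeated projection onto a fixed convex class. Our question concerns an ensemble whose old members cannot be changed.

Without bootstrapping or a curriculum, the method is matching pursuit (DeVore & Temlyakov, 1996), whose worst-case rate was found by Klusowski & Siegel (2023). Gradually scaling up one fixed reward amounts to rescaling old regressors, as in the Frank–Wolfe method. For monotone variational inequalities, Hough (2026) proves convergence of that method, and Harks (2026) gives rates on polytopes. The preprint arXiv:2612.49211 reports a companion result with a dimension-free power law whose exponent depends on the condition number. We have not seen that companion paper, and we claim no new rate for a fixed variational inequality. Our results concern moving solutions and least-squares steps that have no a priori bound.

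Our upper bounds use the multiplier method of Zames & Falb (1968), with a fractional convexity inequality of the type in Córdoba & Córdoba (2003). Our lower bounds prescribe a sequence of errors and then build a dictionary that produces it, following Livshitz & Temlyakov (2003). Tsitsiklis & Van Roy (1997) used rotational dynamics to destabilize on-policy learning with a nonlinear approximator.

## 3 Preliminaries

### 3.1 Definitions and notation

Fix a distribution $\mu$ on state-action pairs, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. A *dictionary* $\mathcal G$ is any set of unit vectors. The weak regressors are $\mathcal F=\{cg:c\in\mathbb R,\ g\in\mathcal G\}$. Trees of bounded depth and single neurons form such classes. Define
$$\|f\|_{\mathcal G}=\inf\Big\{\sum_i|c_i|:f=\sum_ic_ig_i,\ g_i\in\mathcal G\Big\},\qquad h(y)=\sup_{g\in\mathcal G}|\langle g,y\rangle|.$$
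The first quantity is the variation norm. It satisfies $\|f\|\le\|f\|_{\mathcal G}$ and $|\langle f,y\rangle|\le\|f\|_{\mathcal G}\,h(y)$.

An *$\varepsilon$-fit* of $y$ is an $\hat f\in\mathcal F$ such that
$$\|y-\hat f\|^2\le\inf_{f\in\mathcal F}\|y-f\|^2+\varepsilon.$$
Thus $\varepsilon$ is the excess risk of one weak regression, which includes sampling and optimization errors. The best weak regressor may still explain almost none of $y$.

### 3.2 Curricula

A curriculum consists of Bellman operators $T_0,\dots,T_n$ with fixed points $Q_0^*=0,Q_1^*,\dots,Q_n^*$. We use the following assumptions, where $0<\alpha\le1$.

**A1 (contraction).** Every $T_t$ is $L$-Lipschitz on $L_2(\mu)$, with $0<L<1$.

**A2 (smoothness).** $\|Q_t^*-Q_{t'}^*\|_{\mathcal G}\le B\,(|t-t'|/n)^\alpha$ for all $t,t'$.

**A3 (regular variation).** The maps $N_t(x)=T_t(Q_t^*+x)-Q_t^*$ satisfy
$$\|N_t(x)-N_{t'}(x)\|\le M\,(|t-t'|/n)^\alpha\,\|x\|.$$

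For policy evaluation with stationary $\mu$, A1 holds with $L=\gamma$. For control it is a real restriction. Uniformly sampled actions with a stationary state distribution give $L\le\gamma\sqrt{|\mathcal A|}$.

For evaluation, $N_t=\gamma P_t$. Hence A3 asks that the transition operators be Hölder in operator norm, and $M=0$ if only the rewards change.

A3 also covers entropy-regularized control when the transition operators are bounded and Hölder, the $Q_t^*$ are Hölder in supremum norm, and the sampling probabilities of actions are bounded below. This follows because softmax is Lipschitz from $\ell_\infty$ to $\ell_1$. The hard maximum need not satisfy A3, and we treat it separately.

## 4 Boosted Curricula with Weak Regressors

We study BCRL with a shrinkage factor $\nu\in(0,1]$, as is customary in gradient boosting (Friedman, 2001).

> **Algorithm 1.** Set $Q_0=0$. For $t=1,\dots,n$:
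>
> 1. Set $\varrho^0=0$.
> 2. For $k=1,\dots,K_t$, let $\varrho^k$ be $\nu$ times an $\varepsilon$-fit of $T_t(Q_{t-1}+\varrho^{k-1})-Q_{t-1}$.
> 3. Set $Q_t=Q_{t-1}+\varrho^{K_t}$.

**Remarks.** With $\nu=1$, this is BCRL with a common sampling distribution and without truncation. With $K_t=1$ and $T_1=\dots=T_n$, it is boosted fitted $Q$-iteration with shrinkage.

The threshold has a short explanation. View the booster as a map from a sequence of regression targets to a sequence of estimates, and measure both in a Sobolev norm in time of order $(1+q)/2$. For small shrinkage, this map has gain essentially at most $1/\sin(\pi q/2)$, whatever the dictionary. The Bellman operator maps estimates back to targets with gain $L$. The loop is therefore stable when $\sin(\pi q/2)>L$, that is, when $q>q^*$. An $\alpha$-Hölder curriculum has bounded norm when $\alpha>(1+q)/2$. Both requirements can be met exactly when $\alpha>\alpha^*$.

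## 5 Theoretical Analysis

All proofs are in the appendices.

### 5.1 Convergence guarantees

**Theorem 1.** *Assume A1–A3 with $\alpha>\alpha^*$, and fix $q\in(q^*,2\alpha-1)$. There are $c,C>0$, depending only on $L,q,\alpha,M$, such that for $1/n\le\nu\le cn^{-q}$ and any $K_t\ge1$,*
$$\max_{t\le n}\|Q_t-Q_t^*\|\le C\Big(B\,(\nu n)^{-(2\alpha-1-q)/6}+\sqrt{n\varepsilon}\Big).$$

The bound is uniform over dictionaries. Only the solutions $Q_t^*$ need finite variation norm. No representability is assumed for the Bellman targets that the algorithm encounters.

For the hard maximum, consider one fixed family of tasks
$$T_{(x)}Q=r_x+\gamma P_x\max_aQ(\cdot,a),\qquad x\in[0,1],\qquad r_0=0,$$
and put $T_t=T_{(t/n)}$. Let $\mu_{\mathcal S}$ be the state marginal of $\mu$.

**Theorem 2.** *Assume the following.*

- *There are finitely many actions, and $\mu(a\mid s)$ is bounded away from zero.*
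- *Every $T_{(x)}$ satisfies A1, and $\mathcal G$ has dense span in $L_2(\mu)$.*
- *Every $P_x:L_2(\mu_{\mathcal S})\to L_2(\mu)$ is compact.*
- *The maps $x\mapsto r_x$ and $x\mapsto P_x$ are $\alpha$-Hölder, in $L_2(\mu)$ and in operator norm, with $\alpha>\alpha^*$.*

*If $\nu n\to\infty$, $n\varepsilon\to0$, and $\nu n^q\to0$ for some $q\in(q^*,2\alpha-1)$, then for any $K_t\ge1$,*
$$\max_{t\le n}\|Q_t-Q_t^*\|\to0 .$$

Compactness holds, for example, when the transition densities with respect to $\mu_{\mathcal S}$ are bounded. No action gap or variation-norm bound is needed.

### 5.2 Sharpness of the thresholds

Fix $\alpha\in(0,1]$ and $L=\gamma\in(0,1)$. Let $\mathrm{Err}_n(\nu)$ be the supremum of $\|Q_n-Q_n^*\|$ over all runs with $K_t=1$ and $\varepsilon=0$, on instances satisfying A1–A3 with $B=1$ and $M=0$.

**Theorem 3.**

*(a) If $\alpha<\alpha^*$, then $\inf_{n\ge1}\inf_{0<\nu\le1}\mathrm{Err}_n(\nu)>0$.*

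*(b) For every $\alpha$, $\mathrm{Err}_n(\nu)\ge\gamma^{2\nu n}$.*

*(c) For every $\alpha$ and $0\le p<q^*$, there is $c>0$ such that $\mathrm{Err}_n(\nu)\ge\exp(cn^{1-p/q^*})$ for all large $n$ and all $\nu\in[n^{-p},1]$.*

*All three bounds hold already for on-policy evaluation of one fixed Markov chain, with finite dictionaries and only the rewards changing.*

Theorems 1 and 3 give the table in the introduction. Part (c) includes every fixed shrinkage at every positive discount factor. In ordinary regression on a fixed target, the same update never increases the error.

### 5.3 The benefit of a curriculum

**Theorem 4.** *Let $\sqrt{27/28}\le\gamma<1$. For all large $n$ and every $\nu\in(0,1]$, there are a finite dictionary and an on-policy evaluation task with $\|Q^*\|_{\mathcal G}\le1$ such that $n$ exact boosting steps on this task alone, with $K_t=1$, give*
$$\|Q_n-Q^*\|\ge1/20.$$

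On any of these instances, let task $t$ have $t/n$ times the target reward. Then A1–A3 hold with $\alpha=B=1$ and $M=0$. For $\nu=n^{-p}$ with $q^*<p<1$, Theorem 1 shows that the error tends to zero uniformly. The two runs use the same weak class, the same shrinkage and the same number of regressors. Only the curriculum differs.

## 6 Conclusion

For regularly varying $L_2$-contractions, a frozen ensemble of weak regressors follows every curriculum that is smoother than $\frac12+\frac{\arcsin L}\pi$, provided that shrinkage decreases at a suitable speed. With one regression per task, neither the smoothness exponent nor the range of shrinkage exponents can be improved.

We have not settled the boundary cases, the optimal rate inside the convergent region, or the smallest discount factor for which Theorem 4 holds. The lower bounds do not cover truncation, task-dependent shrinkage, several regressions per task, or refitting of old coefficients.

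## A Proofs of the Convergence Guarantees

### A.1 A norm on sequences

Fix $q\in(0,1)$ and put $\ell=\sin(\pi q/2)$. All sequences vanish for $t\le0$. Write $x^j_t=x_{\min(t,j)}$ for the stopped sequence, $(Dx)_t=x_t-x_{t-1}$, and $\hat y(z)=\sum_ty_tz^t$. Integrals are over $|z|=1$ with total mass one.

The kernel formula for the fractional discrete Laplacian (Ciaurri et al., 2018) states that
$$|1-z|^{1+q}=\sum_{r\ge1}\kappa_r|1-z^r|^2,\qquad 0<\kappa_r\asymp r^{-2-q}.$$
By Parseval's identity we may therefore define
$$|x|_j^2=\sum_{r\ge1}\kappa_r\sum_{t\in\mathbb Z}\|x^j_{t+r}-x^j_t\|^2=\int|1-z|^{q-1}\,\|\widehat{Dx^j}\|^2,\qquad [\![x]\!]_m=n^{q/2}\max_{j\le m}|x|_j .$$
We omit the subscript when $m=n$.

**Lemma 1.** *Let $(1+q)/2<\alpha\le1$.*

*(a) For $0\le t,t'\le m$, $\ \|x_t-x_{t'}\|\le C(|t-t'|/n)^{q/2}[\![x]\!]_m$.*

*(b) $[\![x]\!]_m^2\le Cn^q\sum_{t\le m}\|x_t\|^2$.*

*(c) If $1\le\tau\le n$ and $\|x_t-x_{t'}\|\le B\min(|t-t'|,\tau)^\alpha n^{-\alpha}$, then $[\![x]\!]\le CB(\tau/n)^{\alpha-(1+q)/2}$.*

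*(d) If the maps $N_t$ are $L$-Lipschitz, fix $0$, and satisfy the inequality in A3, then*
$$[\![(N_t(x_t))_t]\!]_m\le L[\![x]\!]_m+CM\Big(\frac1n\sum_{t<m}\|x_t\|^2\Big)^{1/2}.$$

*(e) Let $[\![\cdot]\!]'$ be defined with $q'\in(0,q)$. For $1/n\le\delta\le1$,*
$$([\![x]\!]')^2\le C\delta^{q-q'}[\![x]\!]^2+C\delta^{-1-q'}\max_t\|x_t\|^2 .$$

*Proof.* (a) The difference is a sum of $k=|t-t'|$ consecutive terms of $Dx^m$. Apply Cauchy–Schwarz in the Fourier domain, and use
$$\int|1-z|^{1-q}\min(k,2/|1-z|)^2\le Ck^q.$$

(b) For each $r$, the sum over $t$ in $|x|_j^2$ is at most $4\sum_{t\le j}\|x_t\|^2+2r\|x_j\|^2$. Moreover, $\sum_rr\kappa_r<\infty$.

(c) For each $r$, at most $n+r$ differences are nonzero. Also,
$$\sum_r r^{-2-q}(n+r)\min(r,\tau)^{2\alpha}\le Cn\tau^{2\alpha-1-q}.$$

(d) An increment of the stopped sequence between $t$ and $t+r$ has norm at most
$$L\|x^j_{t+r}-x^j_t\|+M\min(1,r/n)^\alpha\|x_t\|\,\mathbf 1_{0<t<j}.$$
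Apply Minkowski's inequality and $\sum_r\kappa_r\min(1,r/n)^{2\alpha}\le Cn^{-1-q}$.

(e) For $r\le\delta n$, use $n^{q'}\kappa'_r\le C\delta^{q-q'}n^q\kappa_r$. For the remaining terms, use $n^{q'}\sum_{r>\delta n}(n+r)\kappa'_r\le C\delta^{-1-q'}$. ∎

### A.2 The gain of the booster

A *comparator* is a sequence $f$ with $f_0=0$ that is piecewise linear with at most $J$ pieces, has integer knots, and satisfies $\|f_t-f_{t-1}\|_{\mathcal G}\le\beta/n$. Put
$$A^2=\frac{J^2\beta^2}{\nu n}+n\varepsilon .$$

**Lemma 2.** *Let $Z$ be any sequence. Let $v_t=Q_t-Q_{t-1}$ be $\nu$ times an $\varepsilon$-fit of $Y_t=Z_t-Q_{t-1}$. For each $\eta>0$ there are $c,C_\eta>0$, depending only on $q$ and $\eta$, such that if $\nu n^q\le c$, then for every comparator and every $m\le n$,*
$$\ell\,[\![Q-f]\!]_m\le(1+\eta)[\![Z-f]\!]_m+C_\eta A,$$
$$\Big(n^q\sum_{t\le m}\|v_t\|^2\Big)^{1/2}\le\eta\,[\![Z-f]\!]_m+C_\eta A .$$

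*Proof.* Here $C$ depends only on $q$, and $c\le1$. Put $h_t=h(Y_t)$ and $\hat f_t=v_t/\nu$. We have
$$h(y)^2=\sup_{f'\in\mathcal F}\big(2\langle f',y\rangle-\|f'\|^2\big),$$
and at $y=Y_t$ the fit $\hat f_t$ attains this supremum within $\varepsilon$. Consequently,
$$2\langle\hat f_t,Y_t-y\rangle\ge h_t^2-h(y)^2-\varepsilon\quad\text{for all }y,\qquad \big|\|\hat f_t\|-h_t\big|\le\sqrt\varepsilon. \tag{1}$$

Let $D^q$ and $D^{q-1}$ be the causal convolutions with symbols
$$(1-z)^q=1-\sum_{r\ge1}a_rz^r,\qquad (1-z)^{q-1}=\sum_{r\ge0}\bar a_rz^r.$$
Here $a_r>0$, $\sum_ra_r=1$, and $\bar a_r\asymp(r+1)^{-q}$. Average (1) over $y=Y_{t-r}$ with weights $a_r$, and sum over $t\le j$. This gives
$$2\sum_{t\le j}\langle v_t,(D^qY)_t\rangle\ge H_j-\nu n\varepsilon,\qquad H_j:=\nu\sum_{t\le j}\bar a_{j-t}h_t^2. \tag{2}$$
The second part of (1) gives
$$\sum_{t\le j}\|v_t\|^2\le C\nu n^qH_j+2\nu^2n\varepsilon. \tag{3}$$

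Put $U=Q-f$ and $V=Z-f$. Then $v=DU+Df$ and $Y=V-U+v$. We split the sum in (2) into three parts.

*Main part.* By causality we may stop $U$ and $V$ at $j$. Write $D^q=D^{q-1}D$. The symbol $(1-z)^{q-1}$ is integrable, and its argument is at most $(1-q)\pi/2$ in absolute value. Its real part is therefore at least $\ell|1-z|^{q-1}$. Parseval's identity yields
$$\sum_{t\le j}\langle (DU)_t,(D^q(V-U))_t\rangle\le|U|_j|V|_j-\ell|U|_j^2 .$$

*Delay part.* The operator $D^q$ has norm at most $2$ on square-summable sequences, and $DU=v-Df$. Hence
$$\sum_{t\le j}\langle (DU)_t,(D^qv)_t\rangle\le C\sum_{t\le j}\|v_t\|^2+C\beta^2/n .$$

*Comparator part.* On each piece, $Df$ is constant and the sum of $D^qY$ telescopes to a difference of two values of $D^{q-1}Y$. By Cauchy–Schwarz,
$$h\big((D^{q-1}Y)_k\big)\le\sum_{t\le k}\bar a_{k-t}h_t\le C(n^{1-q}H_k/\nu)^{1/2}.$$
Therefore
$$\sum_{t\le j}\langle (Df)_t,(D^qY)_t\rangle\le\frac{CJ\beta}{n}\Big(\frac{n^{1-q}}\nu\max_{k\le j}H_k\Big)^{1/2}.$$

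Now set $u_j=n^{q/2}|U|_j$, $w=[\![V]\!]_m$ and $\bar H=n^q\max_{j\le m}H_j$. Combining the three parts with (2) and (3), we obtain for every $j\le m$
$$\ell u_j^2+\tfrac12n^qH_j\le u_jw+C\big(c\bar H+A\bar H^{1/2}+A^2\big). \tag{4}$$
Use $u_jw-\ell u_j^2\le w^2/(4\ell)$ and maximize over $j$. For small $c$, this gives $\bar H\le C(w^2+A^2)$.

Insert this bound into (4), and use $Aw\le cw^2+A^2/c$. We get
$$\ell u_j^2\le u_jw+Ccw^2+CA^2/c,$$
so $\ell u_j\le(1+C\sqrt c)w+CA/\sqrt c$. Likewise, (3) gives $n^q\sum_{t\le m}\|v_t\|^2\le Ccw^2+CA^2$. Choosing $c$ small in terms of $\eta$ proves both claims. ∎

### A.3 Closing the loop

Algorithm 1 fits Lemma 2 with $Z_t=T_t(Q_{t-1}+\varrho^{K_t-1})$. Put $\zeta_t=Z_t-T_tQ_t$.

Within task $t$, let $\bar\varrho=\max_k\|\varrho^k\|$. Any two regression targets of this task differ by at most $2\bar\varrho$. Since $h$ is $1$-Lipschitz, (1) gives $\bar\varrho\le\|v_t\|+2\nu\sqrt\varepsilon+2\nu\bar\varrho$. For $\nu\le1/4$ it follows that
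$$\|\zeta_t\|\le2\bar\varrho\le4\|v_t\|+8\nu\sqrt\varepsilon. \tag{5}$$

**Lemma 3.** *Let $q^*<q<2\alpha-1$. Suppose that $T_t(F_t+x)=F_t+R_t+N_t(x)$, where $F_0=R_0=0$ and the $N_t$ are as in Lemma 1(d). If $\nu n^q\le c$, then every comparator satisfies*
$$[\![Q-F]\!]+\Big(n^q\sum_t\|v_t\|^2\Big)^{1/2}\le C\Theta,\qquad\Theta=[\![F-f]\!]+[\![R]\!]+A .$$
*The constants depend only on $L,q,\alpha,M$.*

*Proof.* Put $E=Q-F$, $w=[\![Z-f]\!]_m$ and $e_m^2=n^{-1}\sum_{t<m}\|E_t\|^2$. We have
$$Z-f=(F-f)+R+N(E)+\zeta.$$
Lemma 1(b,d), inequality (5) and Lemma 2 give
$$w\le L[\![E]\!]_m+CMe_m+C\eta w+C_\eta\Theta,\qquad \ell[\![E]\!]_m\le(1+\eta)w+C_\eta\Theta,$$
where $C$ does not depend on $\eta$.

Because $q>q^*$, we have $\ell>L$. Fix $\eta$ so small that $L(1+\eta)<\ell(1-C\eta)$. Then $[\![E]\!]_m+w\le C(\Theta+Me_m)$. Lemma 1(a) now gives
$$\|E_m\|^2\le C\Theta^2+\frac{CM^2}n\sum_{t<m}\|E_t\|^2 .$$
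By the discrete Gronwall inequality, $\max_m\|E_m\|\le C\Theta$. Thus $[\![E]\!]+[\![Z-f]\!]\le C\Theta$, and Lemma 2 bounds the sum of $\|v_t\|^2$. ∎

**Proof of Theorem 1.** Let $\delta=(\nu n)^{-1/3}$ and $\tau=\lceil\delta n\rceil$. Let $f$ interpolate $Q^*$ linearly between knots whose spacings lie in $[\tau,2\tau]$. By A2, this is a comparator with $J\le1/\delta$ and $\beta=B\delta^{\alpha-1}$. Hence $A^2\le B^2\delta^{2\alpha-1}+n\varepsilon$.

The sequence $Q^*-f$ satisfies the hypothesis of Lemma 1(c) with constant $CB$. Thus $[\![Q^*-f]\!]\le CB\delta^{\alpha-(1+q)/2}$. Apply Lemma 3 with $F=Q^*$ and $R=0$, and then Lemma 1(a). ∎

**Proof of Theorem 2.** Constants may now depend on the fixed instance, but not on $n$.

*Step 1: boundedness.* Apply Lemma 3 with $F=f=0$, $R_t=r_{t/n}$ and $N_t(x)=\gamma P_{t/n}\max_ax$. Its hypotheses hold because $\max_a$ is Lipschitz from $L_2(\mu)$ to $L_2(\mu_{\mathcal S})$. Lemma 1(c), with $\tau=n$, bounds $[\![R]\!]$. Hence $[\![Q]\!]$ and $n^q\sum_t\|v_t\|^2$ are bounded.

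Put $X_t=T_tQ_t$. By Lemma 1(a,d), $[\![X]\!]$ is bounded. The $Q_t$ are bounded in norm and the $P_x$ form a continuous family of compact operators. Therefore all $X_t$ lie in one compact set that does not depend on $n$.

*Step 2: approximation.* Fix $q'\in(0,q)$. By Lemma 1(b) and (5), $[\![Z-X]\!]'\to0$.

Let $\bar X_t$ be the average of $X_{t-k}$ over $0\le k<\lceil\delta n\rceil$. Let $\Pi$ be the orthogonal projection onto the span of finitely many elements of $\mathcal G$. Delays, averages and projections do not increase $[\![\cdot]\!]$. Hence $[\![X-\Pi\bar X]\!]\le2[\![X]\!]$.

By Lemma 1(a), compactness and density, we can choose $\delta$ and $\Pi$, independently of $n$, to make $\max_t\|X_t-\Pi\bar X_t\|$ arbitrarily small. By Lemma 1(e), $[\![X-\Pi\bar X]\!]'$ is then arbitrarily small for all large $n$.

The increments of $\Pi\bar X$ have norm at most $C/(\delta n)$. Let $f$ interpolate $\Pi\bar X$ on $J$ nearly equal pieces. Lemma 1(c), with exponent $1$, gives
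$$[\![\Pi\bar X-f]\!]'\le C\delta^{-1}J^{-(1-q')/2}.$$
On the range of $\Pi$, the norms $\|\cdot\|$ and $\|\cdot\|_{\mathcal G}$ are equivalent. So for every $\sigma>0$ there are comparators, with $J$ and $\beta$ independent of $n$, such that $[\![X-f]\!]'\le\sigma$ for all large $n$. For these comparators, $A\to0$.

*Step 3: conclusion.* Apply Lemma 2 with $q'$ and $\eta=1$. It gives $[\![Q-f]\!]'\le C\sigma+o(1)$, where $C$ depends only on $q'$. By Lemma 1(a),
$$\max_t\|Q_t-T_tQ_t\|\le C\sigma+o(1).$$
Finally, $\|Q_t-Q_t^*\|\le\|Q_t-T_tQ_t\|/(1-L)$, and $\sigma$ is arbitrary. ∎

## B Proofs of the Lower Bounds

### B.1 The Markov chain

Put $\theta=\arcsin\gamma$ and $\tilde\nu=(1-\gamma^2)\nu$. From now on, $q=q^*=2\theta/\pi$.

The states are $(y,\psi)\in[0,1]\times\mathbb R/2\pi\mathbb Z$, and $\mu$ is uniform. There is one action, which adds $\arccos\gamma$ to $\psi$. The transition operator $P$ is an isometry. Any bounded function $Q_t^*$ is the value function of the reward $(I-\gamma P)Q_t^*$. Thus A1 holds with $L=\gamma$, and A3 holds with $M=0$.

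Identify a complex function $u(y)$ with the real function $\sqrt2\operatorname{Re}(u(y)e^{i\psi})$. The inner product becomes $\operatorname{Re}\int\bar uu'$, and $I-\gamma P$ becomes multiplication by $(1-\gamma^2)(1-i\tan\theta)$. On this subspace define
$$\langle u,u'\rangle_P=\frac{\langle u,(I-\gamma P)u'\rangle}{1-\gamma^2}.$$
The symmetric part of this form is the ordinary inner product.

We list dictionary elements without normalizing them. If $R=Q_t^*-Q_{t-1}$, the algorithm selects the element $g$ that maximizes $|\langle g,R\rangle_P|/\|g\|$, and adds
$$v_t=\tilde\nu\,\frac{\langle g,R\rangle_P}{\|g\|^2}\,g. \tag{6}$$
Ties are resolved in favour of the lowest index.

**Lemma 4.** *Let $G$ be a finite real Toeplitz matrix with an integrable symbol whose values lie in the sector $|\arg|\le\theta$. Then there are bounded functions $u_j$ with $\langle u_j,u_k\rangle_P=G_{jk}$.*

*Proof.* For each complex vector $\xi$, the number $\xi^*G\xi$ is an integral of the symbol against a nonnegative weight. It therefore lies in the sector. Let $G_s$ and $G_a$ be the symmetric and antisymmetric parts of $G$. Then
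$$\xi^*(G_s+i\cot\theta\,G_a)\xi=\operatorname{Re}(\xi^*G\xi)-\cot\theta\,\operatorname{Im}(\xi^*G\xi)\ge0.$$
Choose complex step functions with Gram matrix $G_s+i\cot\theta\,G_a$. Multiplying this matrix by $1-i\tan\theta$ and taking real parts gives $G$. ∎

We can also add *fresh* unit vectors, which are orthogonal to all previous vectors under both forms.

### B.2 An error that feeds itself

**Lemma 5.** *There are $W_0$ and $C$, depending only on $\gamma$, with the following property. Let $W\ge W_0$ and $d\ge1$ be integers such that $3W^{-q}\le d\tilde\nu\le1$. Put*
$$\lambda=1+\frac q{48W},\qquad J=\lceil n/d\rceil-1,\qquad\Gamma=(d\tilde\nu W^q)^{1/2}.$$
*There are a finite dictionary and a curriculum such that:*

*(i) If $d=1$, then $Q_1^*=\dots=Q_n^*$, $\ \|Q_1^*\|_{\mathcal G}\le2W^4$, and $\|Q_n-Q_n^*\|\ge\lambda^n$.*

*(ii) If $J\ge1$, then*
$$\|Q_t^*-Q_{t'}^*\|_{\mathcal G}\le C(\Gamma\lambda^J+W^4)\min\Big(1,\frac{|t-t'|}d\Big),$$
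$$\|Q_n-Q_n^*\|\ge\lambda^J\Big(\tfrac12W^{(1+q)/2}-C\Gamma\Big).$$

*Proof. Step 1: the vectors.* Write $(1-z)^{-q}=\sum_{k\ge0}b_kz^k$, and put $b_k=0$ for $k<0$. For $k\ge0$ the coefficients are positive and decrease to zero. For $k\ge1$,
$$\sum_{j<k}b_j=\frac{kb_k}q=\prod_{j=1}^{k-1}\Big(1+\frac qj\Big)\in[k^q,3k^q].$$
In particular, $kb_k$ increases. Let $\Sigma=Wb_W/q\in[W^q,3W^q]$.

Now replace $b_0$ by $1+w$, where $w\in[0,2\Sigma]$ will be chosen in Step 4. The symbol $w+(1-z)^{-q}$ lies in the sector. Lemma 4 gives vectors with $\langle u_j,u_k\rangle_P=b_{k-j}$. For $0\le j\le n$, define
$$E_j=\sum_{k=j}^{j+W-1}\lambda^ku_k,\qquad g_j=u_j-\lambda^Wu_{j+W}.$$
Then $E_j-E_{j+1}=\lambda^jg_j$ and $\lambda^W\le1+q/24$. All $g_j$ have the same norm $\|g\|$, given by
$$\|g\|^2=(1+\lambda^{2W})(1+w)-\lambda^Wb_W.$$
Moreover,
$$\langle g_k,E_j\rangle_P=\lambda^jp(j-k),\qquad p(m)=\phi(m)-\lambda^W\phi(m-W),\qquad\phi(m)=\sum_{k=0}^{W-1}\lambda^kb_{m+k}.$$

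*Step 2: the correlations.* We claim that, for large $W$,
$$|p(m)|<p(-1)<p(0)\qquad\text{for all }m\notin\{-1,0\}. \tag{7}$$

We have $0\le\phi\le\lambda^W(\Sigma+w)\le4\Sigma$, and $\phi(m)=0$ for $m\le-W$. For $-W<m\le0$,
$$\phi(m)-\phi(m-1)=\lambda^Wb_{m+W-1}-(\lambda-1)\phi(m)\ge\frac{q\Sigma}W-\frac{q\Sigma}{12W}>0 .$$
Since $p=\phi$ on $m\le0$, this proves (7) for negative $m$. The same identity gives $\phi(0)-\phi(-1)\le2b_{W-1}$, which tends to zero.

On $m\ge0$ the function $\phi$ decreases, and $\phi(0)-\phi(1)\ge1-b_W$. Hence $p(m)\le\phi(1)<p(-1)$ for $m\ge1$ and large $W$.

It remains to bound $-p(m)$ for $m\ge1$. If $m\le2W$, then
$$\phi(m)\ge Wb_{3W}\ge q\Sigma/3\ge\tfrac q{12}\phi(m-W).$$
If $m>2W$, monotonicity of $kb_k$ gives $\phi(m)\ge\frac12\phi(m-W)$. In both cases, for large $W$,
$$-p(m)\le(\lambda^W-q/12)\,\phi(0)\le(1-q/24)\,\phi(0)<p(-1).$$
This proves (7).

*Step 3: the dictionary and the curriculum.* The dictionary consists of the $g_j$ and the two vectors $W^{-4}E_0\pm\xi$, where $\xi$ is fresh. Since $\|E_j\|\le C\lambda^jW^{3/2}$, we have $\|E_0\|_{\mathcal G}\le2W^4$.

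Write $t=jd+i$ with $1\le i\le d$, and call $j\in\{0,\dots,J\}$ the stage of $t$. With $x=i/d$ and $E_{-1}=0$, define recursively
$$R_t=(1-x)E_{j-1}+xE_j,\qquad Q_t^*=Q_{t-1}+R_t .$$
The run is deterministic, so this defines a fixed sequence of tasks.

Consider a stage $j\ge1$. The normalized correlation of $g_j$ with $R_t$ is at least $c\lambda^j$. For the two additional vectors it is at most $C\lambda^j/W$, so they are never selected. For $g_k$, the correlation is
$$\lambda^{j-1}\big[(1-x)p(j-1-k)+x\lambda p(j-k)\big].$$
By (7), the selected element is $g_j$ or $g_{j-1}$, and its correlation is positive. The choice depends only on $i$, and it is $g_j$ when $i=d$.

By (6), the coefficient is $\tilde\nu\lambda^j\chi_i/\|g\|^2$, where $\chi_i\in[p(-1)/\lambda,\,p(0)]$. The number $\chi_i$ does not depend on $j$. It is continuous in $w$, being the maximum of two continuous functions.

In stage $0$, $R_t$ is a positive multiple of $E_0$, and the same comparisons show that $g_0$ is selected.

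*Step 4: the choice of $w$.* For large $W$,
$$0.9(\Sigma+w)\le\chi_i\le p(0)\le1.05(\Sigma+w),\qquad1.9(1+w)\le\|g\|^2\le2.1(1+w).$$
The hypothesis on $d\tilde\nu$ shows that $\tilde\nu\sum_i\chi_i/\|g\|^2$ exceeds $1$ at $w=0$ and is below $1$ at $w=2\Sigma$. Choose $w$ to make it equal to $1$.

Then $\|g\|^2\le4d\tilde\nu\Sigma\le12\Gamma^2$. Every coefficient in stage $j\ge0$ is at most $2\lambda^j/d$. For $j\ge1$, the coefficients of the stage sum to $\lambda^j$.

*Step 5: the bounds.* If $d=1$, step $t$ adds $\lambda^{t-1}g_{t-1}$. Hence $Q_t=E_0-E_t$ and $Q_t^*=E_0$ for $t\ge1$. Since all $b_k$ are nonnegative, $\|E_n\|\ge\lambda^n$. This proves (i).

In general, stage $j\ge1$ adds $\lambda^j\big(g_j+\omega(g_{j-1}-g_j)\big)$ for a fixed $\omega\in[0,1]$. We have
$$\sum_{k=1}^j\lambda^kg_k=E_1-E_{j+1},\qquad\Big\|\sum_{k=1}^j\lambda^k(g_{k-1}-g_k)\Big\|_{\mathcal G}\le2\lambda^j\|g\|,$$
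where the second bound follows by collecting coefficients. Thus $\|Q_t^*-E_0\|_{\mathcal G}\le C\Gamma\lambda^j$ throughout stage $j\ge1$. Including stage $0$, every $Q_t^*$ has variation norm at most $C(\Gamma\lambda^J+W^4)$.

Each increment $Q_{t+1}^*-Q_t^*=v_t+R_{t+1}-R_t$ has variation norm at most $C(\Gamma\lambda^J+W^4)/d$. These two estimates give the first bound in (ii).

Finally, $Q_n^*-Q_n=R_n-v_n$ is within $C\Gamma\lambda^J$ of $E_J$, and
$$\|E_J\|^2\ge\lambda^{2J}\sum_{k=1}^Wk^q\ge\tfrac12\lambda^{2J}W^{1+q}.$$
This gives the second bound. ∎

**Proof of Theorem 3.** Scaling all rewards by a positive constant scales the whole run by that constant.

(b) Take a single unit vector $g$ and $Q_t^*=(t/n)g$. The error satisfies $e_t=(1-\tilde\nu)(e_{t-1}+1/n)$. Hence $e_n\ge(1-\tilde\nu)^n\ge\gamma^{2\nu n}$, by Bernoulli's inequality.

(c) Use Lemma 5(i) with window
$$W'=\max\{W_0,\lceil(3/\tilde\nu)^{1/q}\rceil\}\le C\nu^{-1/q},$$
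and divide the rewards by $2nW'^4$. Then A2 holds with $B=1$ for every $\alpha\le1$, so
$$\mathrm{Err}_n(\nu)\ge\frac{\exp(cn/W')}{2nW'^4}. \tag{8}$$
For $\nu\ge n^{-p}$ we have $W'\le Cn^{p/q}$, which proves the claim.

(a) Choose $\eta>0$ such that $\alpha(1+\eta)<(1+q)/2$. By (b), we may assume that $\nu n$ exceeds a large constant. Put $W=\lfloor(\nu n)^{1/(1-q+\eta)}\rfloor$.

Suppose first that $\tilde\nu>3W^{-q}$. Then $W'\le W$ and $n\le CW^{1+\eta}$. Also,
$$n/W'\ge c\,\nu n\,W'^{\,q-1}\ge cW^\eta.$$
So (8) is at least $1$ when $W$ is large.

Otherwise, take $d=\lceil3W^{-q}/\tilde\nu\rceil$. For large $W$, we then have
$$3W^{-q}\le d\tilde\nu\le6W^{-q}\le1,\qquad\Gamma\le\sqrt6,\qquad n/d\asymp W^{1+\eta},\qquad\lambda^J\ge W^4 .$$
Use Lemma 5(ii), and multiply the rewards by $c\lambda^{-J}(d/n)^\alpha$. Since $\min(1,r/d)\le(r/d)^\alpha$, A2 holds with $B=1$. The final error is at least $cW^{(1+q)/2-\alpha(1+\eta)}$, which exceeds $1$ for large $W$. ∎

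### B.3 Failure without a curriculum

**Proof of Theorem 4.** Here $q^*>1/2$. For $\nu\ge n^{-1/2}$, the construction in Theorem 3(c) applies, and all of its tasks are equal. We may therefore assume that $\nu<n^{-1/2}$.

*The path.* Let
$$(\rho_{-4},\dots,\rho_4)=(1,2,7,14,4,-10,-7,-2,-1),$$
with all other $\rho_m$ equal to zero. Then
$$\sum_m\rho_me^{-im\omega}=4(1+\cos\omega)\big(1+i(6\sin\omega+\sin3\omega)\big).$$
We have $|6\sin\omega+\sin3\omega|\le\sqrt{27}\le\tan\theta$. Lemma 4 therefore gives vectors with $\langle V_j,V_k\rangle_P=\rho_{j-k}$.

Put $\Delta_k=V_k-V_{k+1}$. Then $\|\Delta_k\|^2=4$ and $\langle\Delta_{k+m},V_k\rangle_P=p_m$, where
$$(p_{-5},\dots,p_4)=(-1,-1,-5,-7,10,14,-3,-5,-1,-1)$$
and all other $p_m$ vanish. With $\lambda=5/7$, we have $\lambda^m|p_m|\le0.98\cdot14$ for every $m\le-2$.

*The dictionary.* Let $w(N)^2=(1-\lambda^{1/N})/(4\tilde\nu)$. Set $N_0=\lceil1/\tilde\nu\rceil$ and $w_k=w(N_k)$. Let $N_{k+1}$ be the largest $N$ with $w(N)>\lambda w_k$. Concavity of $x\mapsto1-\lambda^x$ gives
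$$0.188<w_0<\tfrac12,\qquad\tilde\nu w_k^2\ge\frac1{14N_k},\qquad\lambda w_k<w_{k+1}\le\min\Big\{1,\ \lambda\Big(1+\frac1{2N_k}\Big)\Big\}w_k .$$

For $0\le k\le n$, group $k$ consists of $N_k$ unit vectors
$$w_k\Delta_k+(1-4w_k^2)^{1/2}\,\xi_{k,i},$$
with all $\xi_{k,i}$ fresh. Add the two unit vectors $V_0/30\pm(1-4/900)^{1/2}\xi$, with $\xi$ fresh. The target is $V_0$, so that $\|V_0\|_{\mathcal G}\le30$.

*The run.* We show by induction that the algorithm uses every member of group $0$ once, then every member of group $1$ once, and so on. During group $k$, the error has the form
$$(1-x)V_k+xV_{k+1}-(\text{a positive combination of the used }\xi_{j,i}).$$

An unused member of group $k$ has correlation $\chi=w_k(14-4x)$. Selecting it multiplies $14-4x$ by $1-4\tilde\nu w_k^2=\lambda^{1/N_k}$. Hence $x$ moves from $0$ to $1$ in exactly $N_k$ steps. Before each of these steps,
$$1-x\ge10\tilde\nu w_k^2\ge\frac5{7N_k}.$$

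We must check that no other element is preferred. Ignoring the fresh components for the moment, a member of group $k+m$ has correlation $w_{k+m}[(1-x)p_m+xp_{m-1}]$.

- For $m\le-2$, its absolute value is at most $0.98\chi$, because $w_{k+m}<\lambda^mw_k$.
- For $m\ge2$, its absolute value is at most $5w_k\le0.98\chi$.
- For $m=-1$, it equals $w_{k-1}(10-17x)$, which lies in $[-0.98\chi,\chi)$.
- For $m=1$, it is at least $-3w_k$ and at most $w_k\big(10+5/N_k-12(1-x)\big)<\chi$.

The fresh components affect only elements that have been used. They lower each such correlation by a positive amount of at most $7\nu$.

If group $k\ge1$ is reached, then $N_{k-1}\le n$. So every group that is reached has $w_k\ge cn^{-1/4}$. For large $n$, this gives $7\nu<0.2w_k\le0.02\chi$. Thus no used element is selected.

The two additional vectors have correlation at most $14/30<10w_4\le\chi$ while $k\le4$, and zero afterwards. This completes the induction.

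At every step, the squared error is therefore at least
$$\|(1-x)V_k+xV_{k+1}\|^2=4(1-x)^2+4x^2+4x(1-x)\ge3 .$$
Dividing the reward by $30$ gives $\|Q^*\|_{\mathcal G}\le1$ and an error of at least $\sqrt3/30>1/20$. ∎
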